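# Tight Treewidth Bounds for Possible, Necessary and Optimal Controllability of Control Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Control Argumentation Framework (CAF) models an agent who selects arguments without knowing exactly which debate she faces. Mailly located possible controllability of CAFs in the polynomial hierarchy for four semantics. He left open other semantics, and the problem of succeeding in as many completions as possible. We refine and extend his classification for six semantics, in terms of the treewidth $k$. For possible and necessary controllability, we give algorithms whose dependence on $k$ ranges from a single to a fourfold exponential. Maximizing the number of successful completions is NP-hard at constant treewidth, but we give a fully polynomial approximation scheme for each fixed $k$. The degree of its running time is $2^{O(k\log k)}$, doubly exponential or triply exponential in $k$, depending on the semantics and the acceptance mode. Under the Exponential Time Hypothesis, each of these dependences on $k$ is optimal up to a constant factor in the top exponent.

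## 1 Introduction

Abstract argumentation [8] represents a debate by a graph of arguments and attacks, from which a semantics selects the acceptable sets of arguments. In a *Control Argumentation Framework* (CAF) [6], part of this graph is uncertain and part is chosen by an agent. Her choice is a *configuration*, and each way of resolving the uncertainty is a *completion*. The CAF is *necessarily controllable* if some configuration gets a target accepted in all completions. It is *possibly controllable* if some configuration does so in at least one.

Mailly [24] introduced possible controllability and classified it for the grounded, complete, stable and preferred semantics. Six of the eight resulting problems are NP-complete. The skeptical stable problem is $\Sigma_2^P$-complete, and the skeptical preferred problem is $\Sigma_3^P$-complete. Niskanen, Neugebauer and Järvisalo [25] classified necessary controllability. Mailly also asked about further semantics and about *optimal controllability*, where the agent maximizes the number of successful completions. That problem contains both of the others.

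We determine how the cost of all three problems depends on the treewidth $k$ of the CAF, for these four semantics and for the semi-stable and stage semantics. The lower bounds on running time assume the Exponential Time Hypothesis (ETH).

- The six NP-complete problems of [24] fall into two groups. Three have dependence $2^{\Theta(k)}$. The other three have dependence $2^{\Theta(k\log k)}$, although they are the ones for which acceptance in a single completion is polynomial. The $\Sigma_2^P$- and $\Sigma_3^P$-complete problems are doubly and triply exponential in $k$.
- Optimal controllability is $\mathsf{NP}^{\mathsf{PP}}$-complete. Unlike the other two problems, it is still NP-hard at constant treewidth.
- For fixed $k$, the optimum can be approximated within $1+\varepsilon$ in time polynomial in $1/\varepsilon$ and in the number $n$ of arguments. We determine how the degree of this polynomial must grow with $k$. The lower bound holds even for the ratio $2^{n^{1-\delta}}$, for any fixed $\delta\in(0,1)$.

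Section 2 fixes the definitions and the results that we import. Section 3 states and proves the classification. Section 4 compares it with earlier work, and Section 5 lists some remaining questions.

## 2 Background

### 2.1 Treewidth and Complexity

Put $\exp_1(x)=2^x$, $\exp_{h+1}(x)=2^{\exp_h(x)}$ and $[d]=\{1,\dots,d\}$. Logarithms are binary unless a base is shown, and algorithms are deterministic.

A *tree decomposition* of a graph is a tree whose nodes $t$ carry sets $B_t$ of vertices, called bags. Each edge lies in some bag, and the bags containing a given vertex form a nonempty subtree. The width is $\max_t|B_t|-1$, and the *treewidth* is the least possible width. For an $n$-vertex graph of treewidth $k$, a decomposition of width at most $2k+1$ can be found in time $2^{O(k)}n$ [20].

Circuits have NOT gates and AND and OR gates of any fan-in. Their treewidth is that of the underlying undirected graph. The *primal graph* of a CNF or DNF formula joins the variables that share a clause or term.

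ETH states that, for some $\eta_0>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\eta_0n})$. It has the following consequences.

- **(E1)** For some $\eta>0$, 3-SAT with $m$ clauses cannot be solved in time $O(2^{\eta m})$ [18].
- **(E2)** Given a graph on $[\kappa]\times[\kappa]$, one cannot decide in time $2^{o(\kappa\log\kappa)}$ whether it has a clique with exactly one vertex in each row [23, Theorem 2.4].
- **(E3)** Fix $h\ge1$. Quantified Boolean formulas (QBFs) with $h$ quantifier blocks, a CNF or DNF matrix, size $n$ and primal treewidth $k$ cannot be evaluated in time $\exp_h(o(k))\,n^{O(1)}$ [14]. By negating the formula, we may take the first block to be existential.

We also use two unconditional results. First, E-MAJSAT is $\mathsf{NP}^{\mathsf{PP}}$-complete [22]. This problem asks whether some assignment to $X$ makes a given formula over $X\cup U$ true for a majority of the assignments to $U$. Second, the polynomial-size witnesses of a predicate in the polynomial hierarchy can be counted in polynomial time with a $\#\mathsf P$ oracle [28], and hence with a $\mathsf{PP}$ oracle.

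### 2.2 Abstract Argumentation and Control Argumentation Frameworks

An *argumentation framework* (AF) is a finite directed graph $\langle A,R\rangle$ of arguments and attacks. For $S\subseteq A$, let $S^+$ be the set of arguments attacked by $S$. The *range* of $S$ is $S\cup S^+$, and the set of arguments *defended* by $S$ is $\Gamma(S)=A\setminus(A\setminus S^+)^+$.

The set $S$ is *conflict-free* if $S\cap S^+=\emptyset$, and *admissible* if moreover $S\subseteq\Gamma(S)$. It is an extension under the following semantics in the stated cases:

- *complete* (co), if it is admissible and $S=\Gamma(S)$;
- *grounded* (gr), if $S=\bigcup_i\Gamma^i(\emptyset)$, which is the least complete extension;
- *stable* (st), if $S^+=A\setminus S$;
- *preferred* (pr), if it is an inclusion-maximal admissible set;
- *semi-stable* (sst), if it is admissible and no admissible set has a range strictly containing its range;
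- *stage* (stg), if it is conflict-free and no conflict-free set has a range strictly containing its range.

A set $T$ is accepted *credulously* (cr) if some extension contains it, and *skeptically* (sk) if every extension does. Credulous preferred acceptance coincides with credulous complete acceptance. Both modes of grounded acceptance coincide with skeptical complete acceptance. An acyclic AF has exactly one complete extension, which is stable [8].

**Definition 1** ([6]). A *CAF* has disjoint sets $A_F,A_U,A_C$ of fixed, uncertain and control arguments. On $A_F\cup A_U$ it has three disjoint relations: the fixed attacks $\rightarrow$, the uncertain attacks $\dashrightarrow$, and a symmetric irreflexive relation $\rightleftarrows$ of conflicts of unknown direction. It also has control attacks $\Rrightarrow$, which start in $A_C$.

A *configuration* is a set $c\subseteq A_C$. A *completion* for $c$ is an AF whose arguments are $A_F$, $c$ and any subset of $A_U$. Its attacks between these arguments are all those of $\rightarrow$ and $\Rrightarrow$, any subset of those of $\dashrightarrow$, and at least one direction of each conflict in $\rightleftarrows$.

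A *scenario* is a completion for some configuration. It determines that configuration. The treewidth of a CAF is that of the undirected graph formed by all its arguments and all four relations.

## 3 Controllability and Treewidth

### 3.1 Formal Definition of the Problems and Main Result

Fix a semantics and an acceptance mode. An instance is a CAF with a target $T\subseteq A_F$. A scenario is *successful* if it accepts $T$.

**Definition 2.** Let $N(c)$ be the number of successful completions for $c$, and let $\mathrm{opt}=\max_cN(c)$. A configuration $c$ is *$\rho$-optimal* if $N(c)\ge\mathrm{opt}/\rho$.

All configurations have the same number of completions. Necessary controllability means that $\mathrm{opt}$ equals this number. Possible controllability means that $\mathrm{opt}\ge1$.

**Example 1.** Let three uncertain arguments $u_1,u_2,u_3$ attack a single target. Let the control argument $c_1$ attack $u_1$ and $u_2$, and let the control argument $c_2$ attack $u_3$ and $c_1$. Each configuration has eight completions. We have $N(\emptyset)=1$, $N(\{c_2\})=N(\{c_1,c_2\})=2$ and $N(\{c_1\})=4$. Every configuration witnesses possible controllability, none witnesses necessary controllability, and only $\{c_1\}$ is optimal.

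| Row | Semantics and mode | Possible | Necessary | Approximation exponent |
|---|---|---|---|---|
| 1 | gr (both modes), co (sk) | $2^{O(k\log k)}$ | $\exp_2(O(k))$ | $2^{O(k\log k)}$ |
| 2 | co, pr, st (cr) | $2^{O(k)}$ | $\exp_3(O(k))$ | $\exp_2(O(k))$ |
| 3 | st (sk) | $\exp_2(O(k))$ | $\exp_2(O(k))$ | $\exp_2(O(k))$ |
| 4 | sst, stg (cr) | $\exp_2(O(k))$ | $\exp_4(O(k))$ | $\exp_3(O(k))$ |
| 5 | pr, sst, stg (sk) | $\exp_3(O(k))$ | $\exp_3(O(k))$ | $\exp_3(O(k))$ |

*Table 1: Dependence on the treewidth $k$.*

**Theorem 1.** *Fix a semantics and a mode, and consider their row of Table 1. The following hold for CAFs with $n$ arguments and treewidth at most $k$, where $k\ge2$.*

1. *Possible and necessary controllability can be decided in time $f(k)\,n^{O(1)}$, where $f$ is the corresponding entry. Under ETH, the $O(\cdot)$ in that entry cannot be replaced by $o(\cdot)$.*
2. *For $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-optimal configuration can be found in time $(2n/\varepsilon)^{g(k)}$, where $g$ is the entry in the last column.*
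3. *Let $g_\alpha$ be the entry in the last column with $O(x)$ replaced by $\alpha x$. Under ETH, there is $\alpha>0$ such that, for every $\delta\in(0,1)$ and every sufficiently large fixed $k$, no algorithm finds a $2^{n^{1-\delta}}$-optimal configuration in time $O(n^{g_\alpha(k)})$.*
4. *Deciding whether $\mathrm{opt}\ge K$, for $K$ given in binary, is NP-complete for every sufficiently large fixed $k$. With no bound on the treewidth, it is $\mathsf{NP}^{\mathsf{PP}}$-complete.*

*All lower bounds hold even when $\dashrightarrow$ and $\rightleftarrows$ are empty.*

Part 1 follows from Propositions 4 and 8. Parts 2, 3 and 4 are Propositions 5, 10 and 11.

### 3.2 Controllability Through Tree Automata

Compute a rooted tree decomposition of width $O(k)$, with $\mu=n^{O(1)}$ nodes and at most two children per node. After duplicating bags, we can assign each edge of the CAF, including each loop, to its own node whose bag contains it. That node *handles* the attacks along the edge. Let $\mathrm{top}(a)$ be the highest node whose bag contains $a$.

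The *letter* of a scenario at $t$ records which arguments of $B_t$ and which attacks handled at $t$ are present. When a scenario comes with a constant number of sets of arguments, the letter also records their intersections with $B_t$. There are $2^{O(k)}$ letters per node. A *word* assigns a letter to every node.

A *verifier* is a tree automaton on this decomposition. Each node has a set of states and a list of allowed transitions. A transition consists of a state and a letter of the node, together with a state of each child. A *run* on a word assigns states so that the transition at every node is allowed. The run is accepting if its state at the root is in a designated set. The *size* of a verifier is the largest number of states or letters at a node. The verifier is *unambiguous* if no word has two accepting runs.

We use the standard constructions on tree automata, as in [3, 4]. Each takes time polynomial in $\mu$ and in the sizes of its input and output.

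- Intersection multiplies sizes and preserves unambiguity.
- Projection, which erases part of each letter, does not increase the size.
- The subset construction turns size $s$ into size $2^s$ and leaves exactly one run on each word. It gives unambiguous verifiers for the language and for its complement.
- Emptiness is tested bottom-up.

The words that encode scenarios have an unambiguous verifier of size $2^{O(k)}$. Its state is the current letter. It checks Definition 1 locally and checks that adjacent nodes agree on shared arguments. The same applies to scenarios with sets, and to configurations $c$ encoded by the letters $c\cap B_t$. We always intersect with the appropriate one of these verifiers.

**Lemma 2.** *Let $h=1$ for co and st, and $h=2$ for pr, sst and stg. The properties "some extension contains $T$" and "some extension does not contain $T$" have verifiers of size $\exp_h(O(k))$.*

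*Proof.* To check that $S'=S^+$, keep one bit for each $a\in B_t$. It records whether a present attack from $S$ on $a$ is handled in the subtree of $t$. At $\mathrm{top}(a)$, compare this bit with membership in $S'$. An inclusion or non-inclusion between Boolean combinations of sets needs at most one more bit.

By guessing auxiliary sets and projecting them away, we get verifiers of size $2^{O(k)}$ for conflict-free, admissible, complete and stable sets, and for strict inclusion of sets or of ranges. The other three semantics require that no better set exists, which costs one complementation. Finally, compare the extension with $T$ and project it away. ∎

For row 1, complementing the second verifier of Lemma 2 would give a doubly exponential size. Guessing the order in which arguments become accepted would be cheaper, but one scenario can have many such orders, and we shall need to count scenarios. We therefore record the crossing sequences [17] of one deterministic computation.

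**Lemma 3.** *In row 1, the successful scenarios have an unambiguous verifier of size $2^{O(k\log k)}$, which can be built in time $2^{O(k\log k)}n^{O(1)}$.*

*Proof.* Let $\mathrm{At}_t$ consist of the atoms $\mathit{in}(a)$, $\mathit{out}(a)$ and $\mathit{ok}_t(a)$ for $a\in B_t$, and the atoms $\mathit{ok}_u(a)$ for children $u$ of $t$ and $a\in B_t\cap B_u$. These sets have size at most some $w=O(k)$. The nodes containing a given atom form a subtree.

The letter at $t$ determines a Horn program $P_t$ over $\mathrm{At}_t$. For each present $a\in B_t$, it has the following rules.

- Derive $\mathit{out}(a)$ from $\mathit{in}(b)$, if the attack $(b,a)$ is present and handled at $t$.
- Derive $\mathit{ok}_t(a)$ from the conjunction of $\mathit{out}(b)$ for that attack, if there is one, and of $\mathit{ok}_u(a)$ for all children $u$ with $a\in B_u$.
- If $t=\mathrm{top}(a)$, derive $\mathit{in}(a)$ from $\mathit{ok}_t(a)$.

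Together, the last two kinds of rules derive $\mathit{in}(a)$ exactly when $\mathit{out}(b)$ is derived for all attackers $b$ of $a$. So the least model $M$ of $\bigcup_tP_t$ contains $\mathit{in}(a)$ if and only if $a$ is in the grounded extension.

*A protocol computing $M$.* Each node $t$ keeps a set $M_t\subseteq\mathrm{At}_t$, initially empty. The root is called once, with the message $\emptyset$. When a node $t$ is called, it adds the message to $M_t$ and repeats the following steps until it replies.

1. Close $M_t$ under $P_t$.
2. Take the first child $u$ that has never been called, or whose last reply differs from $M_t\cap\mathrm{At}_u$. Call it with $M_t\cap\mathrm{At}_u$, and add its reply to $M_t$.
3. If step 2 found no child, reply to the parent $p$ with $M_t\cap\mathrm{At}_p$. The root replies $\emptyset$.

The calls $I_i$ and replies $O_i$ on a tree edge form a chain $I_1\subseteq O_1\subsetneq I_2\subseteq O_2\subsetneq\cdots$, which we call a *dialogue*. It contains at most $w+1$ calls, so the protocol terminates. A dialogue is determined by its length and by the first appearance of each atom. Hence each edge has at most $(w+1)(2w+3)^w$ possible dialogues.

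At termination, every node has been called, each $M_t$ is closed under $P_t$, and adjacent nodes agree on their shared atoms. By the subtree property, $\bigcup_tM_t$ meets each $\mathrm{At}_t$ in exactly $M_t$, so it is a model. All its atoms were derived by rules, so it equals $M$.

*The verifier.* A state at $t$ is a dialogue with its parent. At the root, the only state is $(\emptyset,\emptyset)$. To test a transition, simulate $t$ until it has answered the last call of this dialogue, reading all incoming messages from the proposed dialogues. Allow the transition if:

- the outgoing messages are the proposed ones;
- the dialogues with the children are used up exactly;
- the final $M_t$ contains $\mathit{in}(a)$ for all $a\in T$ with $\mathrm{top}(a)=t$.

The true dialogues form an accepting run if and only if the scenario is successful.

It remains to show that any run consists of the true dialogues. Consider the messages of the true execution in chronological order. If all earlier messages agree with the run, then the sender of the next message has received the same input as in its simulation. That message therefore agrees with the run too. So each true dialogue is a prefix of the proposed one.

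At the root the two dialogues are equal. If they are equal between $t$ and its parent, then the simulation of $t$ is exactly its true behaviour. The simulation uses up the dialogues with the children, so these are also the true ones. Induction from the root completes the proof. ∎

**Proposition 4.** *The upper bounds of Theorem 1(1) hold.*

*Proof.* Use the complete semantics in place of the grounded one, and in place of the preferred one in the credulous mode. Let $h$ be as in Lemma 2.

In rows 2 and 4, success has a verifier of size $\exp_h(O(k))$, so failure has one of size $\exp_{h+1}(O(k))$. In rows 1, 3 and 5, the two sizes are exchanged. Possible controllability is nonemptiness of the verifier for success, for which we use Lemma 3 in row 1.

For necessary controllability, project the verifier for failure onto configurations, complement it, and test emptiness. This adds one exponential to the size of the verifier for failure. The resulting heights in rows 1 to 5 are $2,3,2,4,3$. ∎

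The approximation scheme discards nearly equal vectors of counts, as de Campos [5] does for Bayesian networks.

**Proposition 5.** *Theorem 1(2) holds. Moreover, for fixed $k$, the number $N(c)$ can be computed in polynomial time.*

*Proof.* Take an unambiguous verifier for success, using Lemma 3 in row 1 and the subset construction on the verifiers of Lemma 2 otherwise. Its size $s$ is bounded as in the last column of Table 1.

Let $C_t$ be the set of control arguments $a$ such that $\mathrm{top}(a)$ lies in the subtree of $t$. For $c\subseteq C_t$, define a vector $v_t(c)$ indexed by the states of $t$. Its entry $q$ counts the pairs of a word and a run on the subtree such that the state at $t$ is $q$, and each $a\in C_t$ is marked present at $\mathrm{top}(a)$ exactly when $a\in c$. All entries are at most $s^{2\mu}$. By unambiguity, the accepting entries at the root sum to $N(c)$.

The vector $v_t(c)$ is a multilinear function of the vectors $v_u(c\cap C_u)$ of the children $u$. Its coefficients are nonnegative and depend only on the choices for the arguments with $\mathrm{top}(a)=t$. This recurrence proves the second claim.

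We may assume that $1/\varepsilon$ is an integer. Put $\lambda=1+\varepsilon/(2\mu)$. Call two vectors equivalent if they have the same zero entries and the same value of $\lfloor\log_\lambda(\cdot)\rfloor$ in every other entry. Work bottom-up. At $t$, combine the partial configurations stored at the children with all $2^{O(k)}$ local choices. Compute their vectors exactly, and store one partial configuration per equivalence class.

Let $\mu_t$ be the number of nodes in the subtree of $t$. By induction, for every $c\subseteq C_t$ some stored $c'$ satisfies
$$v_t(c')\ge\lambda^{-\mu_t}v_t(c)$$
in every entry. Indeed, the losses of the children multiply, and choosing a representative loses at most one more factor $\lambda$. Since $\lambda^\mu\le e^{\varepsilon/2}\le1+\varepsilon$, the best configuration stored at the root is $(1+\varepsilon)$-optimal.

There are at most $(2+2\mu\log_\lambda s)^s$ classes per node. The running time is therefore $(2n/\varepsilon)^{O(s\log s)}$, and $O(s\log s)$ is again bounded as in the last column. ∎

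### 3.3 Computational Complexity of Possible and Necessary Controllability

Associate a quantifier prefix $\Pi$ with each row of Table 1.

| Row | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\Pi$ | empty | $\exists Z$ | $\forall Z$ | $\exists Y\forall Z$ | $\forall Y\exists Z$ |

Call a CAF *plain* if $\dashrightarrow$ and $\rightleftarrows$ are empty and every scenario has an extension under the chosen semantics. A scenario of a plain CAF is given by truth assignments $x$ to $A_C$ and $u$ to $A_U$, where true means present. The next lemma adapts the classical gadgets of [7, 9, 11] to circuits.

**Lemma 6.** *Let $C(X,U,Y,Z)$ be a circuit of treewidth $k$, where $Y$ and $Z$ are empty if they do not occur in $\Pi$. In polynomial time, one can build a plain CAF of treewidth $O(k+1)$, with $A_C=X$ and $A_U=U$, in which the scenario $(x,u)$ is successful if and only if $\Pi\,C(x,u,Y,Z)$ is true.*

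*Proof.* Rewrite $C$ with NOR gates. This splits each gate into at most two and subdivides wires, so the treewidth stays $O(k+1)$. We may assume that the output $o$ is a gate. Add a gate $\bar o$ negating it.

Regard the inputs and gates as arguments and the wires as attacks. Give each $v\in Y\cup Z$ a partner $\bar v$, with attacks in both directions, and call these arguments *literals*. All arguments outside $X\cup U$ are fixed. Call the result the *base framework*.

Fix $(x,u)$. For an assignment $(y,z)$, let $E(y,z)$ consist of the present arguments of $X\cup U$, the true literals and the true gates. A stable extension contains one literal of each pair, and it contains a gate exactly when it contains none of that gate's inputs. So the stable extensions of the base framework are the sets $E(y,z)$. We also have:

$(*)$ If $S$ is admissible in the base framework and $(y,z)$ makes its literals true, then $S\subseteq E(y,z)$.

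To see this, show along a topological order of the circuit that members of $S$ are true and members of $S^+$ are false. This is clear for inputs and literals. A gate in $S^+$ has an input in $S$, so it is false. All inputs of a gate in $S$ are absent or in $S^+$, so that gate is true.

*Rows 1, 2 and 3.* Use the base framework with target $\{o\}$. In row 1 it is acyclic. In rows 2 and 3, the claim follows from $(*)$ and the description of the stable extensions.

*Skeptical preferred acceptance.* Add an argument $f$ that is attacked by $o$, and that attacks itself and all $Z$-literals. Keep the target $\{o\}$. Admissible sets avoid $f$, so they are admissible in the base framework.

A preferred extension $S$ contains a literal of each $v\in Y$, since otherwise $\bar v$ could be added. It thus determines an assignment $y$. Suppose that $C(x,u,y,z)=1$ for some $z$, but $o\notin S$. Then $S$ does not attack $f$, so it contains no $Z$-literal. By $(*)$, it is a proper subset of $E(y,z)$, which is stable because $o$ attacks $f$. This contradicts maximality.

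Conversely, suppose that no $z$ works for some $y$. The literals of $y$ form an admissible set. By $(*)$, a preferred extension containing them omits $o$.

*Semi-stable and stage acceptance.* Start again from the base framework. For $\ell=o$ and for each $Y$-literal $\ell$, add a self-attacking argument $\ell^*$ attacked by $\ell$. A conflict-free set has $\ell^*$ in its range exactly when it contains $\ell$. Each $E(y,z)$ is admissible, and its range contains all base arguments.

Suppose that $\forall Y\exists Z\,C$ holds, and let $S$ be an extension. Choose $y$ consistent with $S$, and $z$ making $C$ true. The range of $E(y,z)$ contains that of $S$, so the two ranges are equal. Hence $o\in S$ and $\bar o\notin S$.

Suppose instead that no $z$ works for some $y$, and take any $z$. A conflict-free set whose range contains that of $E(y,z)$ is stable in the base framework and contains the literals of $y$. It is therefore some $E(y,z')$, and has the same range. So $E(y,z)$ is both a semi-stable and a stage extension. It contains $\bar o$ and omits $o$.

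The target $\{o\}$ thus settles row 5. The target $\{\bar o\}$, with the construction applied to $\neg C$, settles row 4. Every argument added to the circuit is pendant, except $f$, which can be put in all bags. ∎

The grounded semantics can also test acyclicity. This is the source of the factor $\log k$ in row 1.

**Lemma 7.** *Let $C(X,U)$ be a circuit of treewidth $k$ and let $V$ be a set of new elements. Suppose we are given a list of triples $(v,a,b)$, where $v$ is an input or a gate and $a,b\in V$. In row 1, one can build in polynomial time a plain CAF of treewidth $O(k+|V|+1)$, with $A_C=X$ and $A_U=U$, in which $(x,u)$ is successful if and only if $C(x,u)=1$ and the relation*
$$\{(a,b):\text{some listed triple }(v,a,b)\text{ has }v\text{ true under }(x,u)\}$$
*is acyclic.*

*Proof.* Add $V$ to the base framework of $C$ as fixed arguments. For each triple, add fixed arguments $e,e'$ with attacks $v\to e'\to e$ and $a\to e\to b$. The target is $V\cup\{o\}$. For the treewidth bound, put $V$ in all bags and attach a bag $V\cup\{v,e,e'\}$ for each triple.

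The circuit is acyclic and receives no new attacks. Its true nodes are therefore in the grounded extension, and its false nodes are absent or attacked by that extension.

If $v$ is false, then $e'$ is in the grounded extension and defends $b$ against $e$. If $v$ is true, then only $a$ can provide this defence, so $b$ can enter the sequence $\Gamma^i(\emptyset)$ only strictly after $a$. Hence no element of a cycle enters. If there is no cycle, induction along the relation shows that all of $V$ enters. ∎

**Proposition 8.** *The lower bounds of Theorem 1(1) hold.*

*Proof.* A CNF or DNF formula of primal treewidth $k$ has a circuit of treewidth $O(k+1)$. Indeed, the variables of each clause or term lie in a common bag, to which we attach a bag holding these variables and the gates of the clause or term. The output gate goes in all bags.

By Lemma 6, possible controllability expresses $\exists X\,\Pi\,C$, with $U=\emptyset$. In rows 2 to 5, this formula has $1,2,2,3$ quantifier blocks. Necessary controllability expresses $\exists X\forall U\,\Pi\,C$. In rows 1 to 5, this formula has $2,3,2,4,3$ blocks. So (E3) gives every bound except the one for possible controllability in row 1.

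For that bound, take a graph on $[\kappa]\times[\kappa]$, and let $V=\{p_0,\dots,p_\kappa,r_1,\dots,r_\kappa\}$. We write clauses about a linear order on $V$. For all $i,j\in[\kappa]$, there are unit clauses $p_{j-1}<p_j$, $p_0<r_i$ and $r_i<p_\kappa$. For all nonadjacent vertices $(i,j)$ and $(i',j')$ with $i\ne i'$, there is a clause
$$(r_i<p_{j-1})\vee(p_j<r_i)\vee(r_{i'}<p_{j'-1})\vee(p_{j'}<r_{i'}).$$
Read $p_{j-1}<r_i<p_j$ as selecting the vertex $(i,j)$. The clauses are then satisfiable if and only if there is a clique with one vertex in each row.

Give each occurrence of a comparison $a<b$ its own input $v\in X$ and the triple $(v,a,b)$. Let $C$ say that every clause has a true input, and let $U=\emptyset$. This circuit is a tree, so Lemma 7 gives a CAF of size $\kappa^{O(1)}$ and treewidth $O(\kappa)$.

The CAF is possibly controllable if and only if some acyclic set of comparisons meets every clause. Every acyclic relation extends to a linear order, so this is equivalent to satisfiability of the clauses. Now apply (E2). ∎

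### 3.4 Computational Complexity of Optimal Controllability

The remaining bounds come from a single construction. The configuration defines a distribution on pairs of a label and a bit, and the completion draws two independent samples from it. Given that both samples have the same label, their bits are most likely to differ when the bit for that label is unbiased. Each label thus enforces one linear equation on an optimal configuration. The number of equations is the number of labels that the semantics can test for equality within the available treewidth.

For $\kappa\ge1$, let $d(\kappa)$ be the largest power of two not exceeding $\kappa!$ in row 1. Let $d(\kappa)=\exp_2(\kappa)$ in rows 2 and 3, and $d(\kappa)=\exp_3(\kappa)$ in rows 4 and 5.

**Lemma 9.** *Fix $\kappa$ and put $d=d(\kappa)$. Let $\nu$ and $W$ be powers of two, and let*
$$D_j(x)=\sum_{i=1}^{\nu}a_{ij}x_i-b_j\qquad(j\in[d],\ x\in\{0,1\}^\nu),$$
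*with integers $0\le a_{ij},b_j\le W$. In time polynomial in $\nu$ and $\log W$, one can build a plain CAF with control arguments $x_1,\dots,x_\nu$ and treewidth at most $c_0\kappa$, where $c_0$ is an absolute constant. The fraction of successful completions for the configuration $x$ is*
$$\theta-\gamma\sum_{j=1}^dD_j(x)^2,\qquad\text{where }\gamma=\frac1{2d^2\nu^2W^2}.$$
*Here $\theta=1/(2d)$ in rows 1, 3 and 5, and $\theta=1-1/(2d)$ in rows 2 and 4.*

*Proof.* *The samples.* We build a binary decision tree. At a *coin node*, a walk goes to either child with probability $1/2$. Starting from the root, the tree has four layers.

1. A complete tree of coin nodes selects $i\in[\nu]$ uniformly.
2. One node branches on the value $\xi$ of $x_i$.
3. A complete tree of coin nodes selects a label $j\in[d]$ uniformly.
4. Further coin nodes select a bit, which is $1$ with probability
$$p_{i\xi j}=\frac12+\frac{\nu a_{ij}\xi-b_j}{2\nu W}\in[0,1].$$

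For the fourth layer, use a path of $\log(2\nu W)$ coin nodes, each with an exit. The $l$-th exit carries the $l$-th binary digit of $p_{i\xi j}$, and the remaining child of the last node carries $0$. If $p_{i\xi j}=1$, all these leaves carry $1$. Call the leaves of the fourth layer *sites*. Each site has a label and a bit.

Let $\mathcal H$ be the set of functions $\{0,1\}^\kappa\to\{0,1\}$. In rows 4 and 5 only, attach below each site a complete tree of *choice nodes*, whose leaves are indexed by $\mathcal H$.

A circuit follows two walks down this tree. Each coin node has two private inputs in $U$, one for each walk. Each choice node likewise has two private inputs in $Y$. The unique node that tests $x_i$ uses this input for both walks. For every tree node $v$, gates $r_v$ and $r'_v$ say whether the first and second walk reach $v$. At the root they are true. Elsewhere, each is the conjunction of the parent's gate with a literal of the parent's input.

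Fix $x$ and choose the assignment to $U$ uniformly. The sites reached give independent pairs $(J,\beta)$ and $(J',\beta')$ of a label and a bit. The labels are uniform. Averaging over $i$ gives
$$p_j:=\Pr[\beta=1\mid J=j]=\frac12+\frac{D_j(x)}{2\nu W}.$$
Consequently,
$$\Pr[J=J'\text{ and }\beta\ne\beta']=\frac1{d^2}\sum_j2p_j(1-p_j)=\frac1{2d}-\gamma\sum_jD_j(x)^2.\tag{1}$$
Adding $\Pr[J\ne J']=1-1/d$, we obtain
$$\Pr[J\ne J'\text{ or }\beta\ne\beta']=1-\frac1{2d}-\gamma\sum_jD_j(x)^2.\tag{2}$$

It suffices to make success equal to the event in (1) in rows 1, 3 and 5, and to the event in (2) in rows 2 and 4. The bit $\beta$ is the OR of the gates $r_v$ over the sites with bit $1$, and $\beta'$ is computed likewise. Let the gate $\Delta$ compute $\beta\ne\beta'$. It depends only on $X$ and $U$.

*Row 1.* Identify the labels with distinct linear orders on a set $V$ of size $\kappa$. For each site $v$ and each pair $a<b$ in its order, list the triples $(r_v,a,b)$ and $(r'_v,a,b)$. The union of two linear orders on $V$ is acyclic if and only if they are equal. Apply Lemma 7 with output $\Delta$.

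*Rows 2 and 3.* Identify the labels with the elements of $\mathcal H$, and let $\varphi_v$ be the label of the site $v$. Take a set $Z$ of $\kappa$ inputs, and put
$$F=\bigvee_v\bigl(r_v\wedge\varphi_v(Z)\bigr),\qquad F'=\bigvee_v\bigl(r'_v\wedge\varphi_v(Z)\bigr).\tag{3}$$
Each occurrence of $\varphi_v(Z)$ is a separate DNF formula with its own gates. Let $\mathit{Eq}$ be $F\leftrightarrow F'$. Then $J=J'$ if and only if $\forall Z\,\mathit{Eq}$.

*Rows 4 and 5.* Identify the labels with the maps $\mathcal H\to\{0,1\}$. Each leaf $v$ now has an index $\varphi_v\in\mathcal H$ and inherits a label $\Phi_v$ from the site above it. Define $F$ and $F'$ by (3), with $v$ ranging over the leaves. Put
$$G=\bigvee_{v:\,\Phi_v(\varphi_v)=1}r_v,\qquad G'=\bigvee_{v:\,\Phi_v(\varphi_v)=1}r'_v,$$
and let $\mathit{Eq}$ be $\neg(F\leftrightarrow F')\vee(G\leftrightarrow G')$.

As the assignment to $Y$ varies, the indices $(\varphi,\varphi')$ reached by the two walks range over all of $\mathcal H^2$. For a given pair, $\exists Z\,\mathit{Eq}$ says that $\varphi\ne\varphi'$ or $J(\varphi)=J'(\varphi')$. Hence $J=J'$ if and only if $\forall Y\exists Z\,\mathit{Eq}$.

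Apply Lemma 6 with output $\Delta\wedge\mathit{Eq}$ in rows 3 and 5, and with output $\Delta\vee\neg\mathit{Eq}$ in rows 2 and 4. This gives the required events.

*Treewidth.* Delete $Z$, the OR gates for $\beta,\beta',F,F',G,G'$, and the constantly many gates that combine them. For each tree node $v$, group together $r_v$, $r'_v$, the inputs tested at $v$ and their negations. These groups have constant size, and wires between groups follow the edges of the decision tree. The remaining gates of (3) form trees, each attached to a single $r_v$ or $r'_v$.

What is left thus has constant treewidth, so the circuit has treewidth $\kappa+O(1)$. Lemmas 6 and 7 give the bound for the CAF. For fixed $\kappa$, the circuit has size $O(\nu\log(2\nu W))$. ∎

**Proposition 10.** *Theorem 1(3) holds.*

*Proof.* Fix $\delta\in(0,1)$ and $k\ge c_0$. Put $\kappa=\lfloor k/c_0\rfloor$ and $d=d(\kappa)$. Suppose that some algorithm finds a $2^{n^{1-\delta}}$-optimal configuration in time $O(n^g)$ on CAFs of treewidth at most $k$.

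Take a 3-CNF formula with $m$ clauses. Introduce a $0/1$ unknown for each literal, and require complementary literals to sum to $1$. For each clause, require its literals and two new $0/1$ unknowns to sum to $3$. This system is solvable if and only if the formula is satisfiable. It has at most $4m$ equations and $8m$ unknowns, and both sides of each equation always lie in $\{0,\dots,5\}$.

Split the equations into $d$ groups of size at most $\lceil4m/d\rceil$. Add up each group with weights $1,6,6^2,\dots$. Since base-6 expansions are unique, the $d$ resulting equations have the same solutions as before. After padding with unused unknowns, they fit Lemma 9 with $\nu\le16m$ and $W=O(6^{4m/d})$. The resulting CAF has $n_0=m^{O(1)}$ arguments.

We amplify the gap by taking copies, as in [26]. Form the disjoint union of
$$L=\bigl\lceil(n_0/\gamma)^{1/\delta}\bigr\rceil$$
copies of this CAF, with the union of their targets. Its treewidth is at most $k$, and its number of arguments is
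$$n=Ln_0\le m^{O(1)}\,6^{8m/(\delta d)},$$
where the polynomial factor may depend on $k$ and $\delta$.

Under all six semantics, the extensions of a disjoint union are obtained by taking one extension from each part. Every part has an extension, so a scenario is successful exactly when all its parts are. The fractions of successful completions therefore multiply.

Suppose that the equations are solvable. The best fraction is then $\theta^L$. A configuration that solves them in none of the copies has fraction at most
$$(\theta-\gamma)^L\le\theta^Le^{-\gamma L}<\theta^L\,2^{-n^{1-\delta}},$$
because $\gamma L=\gamma L^\delta L^{1-\delta}\ge n_0L^{1-\delta}\ge n^{1-\delta}$. So the output of the algorithm contains a solution in some copy.

Checking all copies thus decides satisfiability, in total time
$$m^{O(1)}\,6^{8m(g+c_1)/(\delta d)}.$$
The absolute constant $c_1$ accounts for writing and checking the copies. Since $8\log6<21$, (E1) forces
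$$g\ge\frac{\eta\delta}{21}\,d\bigl(\lfloor k/c_0\rfloor\bigr)-c_1.$$
Take $\alpha=1/(2c_0)$. For all sufficiently large $k$, the right side exceeds $g_\alpha(k)$. In row 1 this uses $d(\kappa)\ge\kappa!/2$. ∎

**Proposition 11.** *Theorem 1(4) holds.*

*Proof.* For fixed $k$, guess $c$ and compute $N(c)$ by Proposition 5. This gives membership in NP. For hardness, take a Subset Sum equation with binary coefficients, pad it with unused unknowns and equations $0=0$, and apply Lemma 9 with $\kappa=1$. The treewidth is at most $c_0$. The equation is solvable if and only if $\mathrm{opt}\ge\theta\,2^{|A_U|}$.

In general, success of a scenario is a predicate in $\Sigma_2^P$ or $\Pi_2^P$, directly from the definitions. By [28], we can guess $c$ and compute $N(c)$ with a $\mathsf{PP}$ oracle. Lemma 6 with $Y=Z=\emptyset$ reduces E-MAJSAT to our problem, which gives $\mathsf{NP}^{\mathsf{PP}}$-hardness. ∎

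## 4 Related Work

The closest results are the classifications of possible controllability by Mailly [24] and of necessary controllability by Niskanen et al. [25]. The hardness proofs in [24] rest on acceptance in incomplete AFs [2], a problem that Alfano et al. [1] later treated for the semi-stable semantics. Those classifications assign complexity classes to the problems. Under ETH, Theorem 1 separates problems in the same class, such as possible controllability in rows 1 and 2.

Gaignier et al. [15] add probabilities to CAFs and estimate the success probability of a configuration by sampling. Fazzinga et al. [12] study the proportion of completions of an incomplete AF that accept an argument. Popescu and Wallner [27] classify related counting problems, and give a treewidth-based algorithm for the probability that a given set is a complete extension. The last two works involve no choice of configuration. We know of no earlier tight treewidth bounds for controllability, and of no earlier approximation scheme for its optimal version.

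For ordinary AFs, treewidth-based algorithms appear in [10], and ETH lower bounds in [13, 21]. The tower bounds of Theorem 1(1) follow that line of work and rely on the QBF lower bound of [14]. Ordering constraints were already known to cause $2^{\Theta(k\log k)}$ behaviour in permutation constraint satisfaction [19] and in normal logic programs [16]. Proposition 8 brings this idea to the grounded semantics.

Optimal controllability resembles the MAP problem for Bayesian networks. Park and Darwiche [26] proved that MAP is $\mathsf{NP}^{\mathsf{PP}}$-complete, and NP-complete on polytrees. De Campos [5] gave an approximation scheme for bounded treewidth and bounded domains, whose rounding method we use. In a CAF, success is defined by a least fixed point or by quantification over extensions. Lemma 9 uses these features to compare $2^{\Omega(k\log k)}$, $\exp_2(\Omega(k))$ or $\exp_3(\Omega(k))$ labels within treewidth $k$, and this is what forces the larger exponents.

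## 5 Conclusion

For six semantics and both acceptance modes, Table 1 gives the dependence on treewidth of deciding possible and necessary controllability, and of approximating optimal controllability. Under ETH, every entry is tight up to a constant factor in its top exponent. The three problems can have three different costs. For credulous stable reasoning, the dependence is singly exponential for possible controllability and triply exponential for necessary controllability, while the approximation exponent is doubly exponential.

We have not determined the constants in the top exponents, nor the least treewidth at which optimal controllability becomes NP-hard. Proposition 10 uses very small success fractions, so it leaves open the cost of approximating the best fraction within a fixed additive error. The ideal semantics is another natural case to classify.
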